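\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{A Cram\'er--Wold theorem for two-sided non-linear projections of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
MNPCA, the non-linear PCA for matrices of Virta and Artemiou, is built from two-sided projections $\sum_j \sigma_j f(u_j) g(v_j)$ of the singular value decomposition. We ask whether the univariate distributions of these projections determine the distribution of the matrix. For odd dot-product kernels they do so precisely when neither kernel is linear, with no moment assumptions. We then quantify this for the odd Gaussian kernel and $p_1 \times p_2$ matrices of rank $r$ whose non-zero singular values stay in a compact subinterval of $(0,\infty)$. With $d = r(p_1+p_2-r)$, the Wasserstein distance is at most a constant times the $\alpha$th power of the largest projected distance for every $\alpha < 2/(d+r+4)$. This threshold is sharp when $2r \leq \min\{p_1,p_2\}$. Passing from single projections to $2 \times 2$ latent matrices improves the exponent to $2/(d+2)$, that of unrestricted linear projections in $\mathbb{R}^d$.
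\end{abstract}

\section{Introduction}

Many methods for matrix-valued data examine a random $p_1 \times p_2$ matrix $X$ through its two-sided projections $x'Xy$. Examples are (2D)$^2$PCA \cite{zhang}, dimension folding \cite{li} and matrix projection pursuit \cite{radojicic}. For random vectors, looking at one projection at a time is justified by the Cram\'er--Wold theorem \cite{cw}, by which the univariate projections determine the distribution. Two-sided projections have no such guarantee. Their directions $xy'$ lie on the quadrics defined by the vanishing of $2 \times 2$ minors, and directions confined to an algebraic hypersurface do not determine all distributions \cite{cfr}. Thus two populations of matrices can differ while every $x'Xy$ has the same distribution in both.

To construct MNPCA, Virta and Artemiou \cite{va} introduced a non-linear version of the two-sided projection. Given the singular value decomposition (SVD) $X = \sum_{j=1}^r \sigma_j u_j v_j'$ and functions $f, g$ from the reproducing kernel Hilbert spaces (RKHS) of two kernels $\kappa_1, \kappa_2$, it is
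\begin{align}\label{eq:proj}
 \pi_{f,g}(X) := \sum_{j=1}^r \sigma_j f(u_j) g(v_j) = \langle f, U(X) g \rangle,
\end{align}
where $U(X) := \sum_j \sigma_j \, \kappa_1(\cdot,u_j) \otimes \kappa_2(\cdot,v_j)$. Up to centering, every MNPCA score is of this form. In this work we ask: \textit{do the univariate distributions of the projections \eqref{eq:proj} determine the distribution of $X$, and if so, how stably?}

The usual kernel argument does not answer this. When the non-linear projections form a vector space, as polynomial slices do \cite{kolouri}, one applies the classical theorem in the feature space. The functions \eqref{eq:proj} do not form a vector space. Their directions $f \otimes g$ still have rank one and do not determine the distribution of a general random operator, however rich the kernels are. A positive answer must therefore use the particular form of $U(X)$. Trading restrictions on the support against restrictions on the directions is the theme of Heisenberg uniqueness pairs \cite{hmr}. The closest qualitative result known to us is of this type: Gr\"ochenig and Jaming \cite{gj} show that a measure on a quadric is determined by its projections to two generic hyperplanes.

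On the quantitative side, Bobkov and G\"otze \cite{bg} proved that, on the unit ball of $\mathbb{R}^d$, the Wasserstein distance is bounded by a multiple of the power $2/(d+2)$ of the largest Wasserstein distance between univariate projections. Niles-Weed and Shkrob \cite{nws}, building on \cite{cfmw}, showed that this exponent is optimal for $d \geq 2$. See \cite{zighem} for other transport costs and averages over directions, and \cite{restricted} for restricted families of projections. No bound valid for all distributions on a ball can cover rank-one directions, since even uniqueness fails there. We know of no earlier uniqueness or stability result for \eqref{eq:proj}.

Our contributions are the following. (i) We identify exactly which dot-product kernels make the projections determine the distribution of $U(X)$: the only obstruction is a linear kernel on either side. (ii) For odd non-polynomial kernels we prove H\"older stability with any exponent below $2/(d+r+4)$, where $d$ is the dimension of the manifold of rank-$r$ matrices. (iii) For smooth kernels, including the Gaussian, we prove that no larger exponent is possible when $2r \leq \min\{p_1,p_2\}$. (iv) We show that $2 \times 2$ latent matrices attain the Bobkov--G\"otze exponent $2/(d+2)$.

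Section \ref{sec:notation} fixes the notation. Section \ref{sec:ident} treats uniqueness, Section \ref{sec:stab} stability and Section \ref{sec:sample} the consequences for samples. Section \ref{sec:disc} lists what remains open. The proofs are in the Appendix.

\section{Notation and definitions}\label{sec:notation}

Let $p_1, p_2 \geq 2$. The kernels are evaluated only at unit vectors, so we regard them and their RKHS $\mathcal{H}_1, \mathcal{H}_2$ as defined on the spheres $\mathbb{S}^{p_1-1}, \mathbb{S}^{p_2-1}$. The following is assumed throughout.

\begin{assumption}\label{assu:kernel}
The kernels are non-constant and $\kappa_i(x,y) = \sum_{a \geq 0} \kappa_{i,a} (x'y)^a$ with summable $\kappa_{i,a} \geq 0$. Either both contain only odd powers, or both contain only even powers.
\end{assumption}

The assumption covers the odd and even kernels that \cite{va} derives from Gaussian, Laplace and polynomial kernels. For example, the odd Gaussian kernel with bandwidth $s$ is a multiple of $\sinh(x'y/s^2)$. We call $\kappa_i$ \textit{linear} if only $\kappa_{i,1}$ is non-zero, and \textit{polynomial} if finitely many coefficients are non-zero.

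The unit ball of $\mathcal{H}_i$ consists of the functions
\begin{align}\label{eq:rkhs}
 f(x) = \sum_{a \geq 0} \kappa_{i,a}^{1/2} \langle M_a, x^{\otimes a} \rangle, \qquad \sum_{a \geq 0} \| M_a \|^2 \leq 1,
\end{align}
where $M_a$ is a tensor of order $a$. Let $\mathcal{P}_a$ denote the homogeneous polynomials of degree $a$, restricted to the sphere. Then $\mathcal{P}_a \subset \mathcal{H}_i$ when $\kappa_{i,a} > 0$, and $\mathcal{P}_{a-2} \subset \mathcal{P}_a$. Hence $\mathcal{H}_i$ contains $\mathcal{P}_3$ if $\kappa_i$ is odd and not linear, and contains $\mathcal{P}_2$ if $\kappa_i$ is even.

Let $\mathcal{M}$ be the set of $p_1 \times p_2$ matrices, of any rank, whose non-zero singular values are simple. On $\mathcal{M}$ the projection \eqref{eq:proj} does not depend on the choice of SVD \cite{va}. For $r \geq 1$ and $L > 1$, let $\mathcal{M}_{r,L} \subset \mathcal{M}$ consist of the matrices of rank $r$ with $\sigma_1, \ldots, \sigma_r \in [1/L, L]$. Its dimension is $d := r(p_1+p_2-r)$.

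We write $W$ for the $1$-Wasserstein distance with respect to the Euclidean (Frobenius) norm. For distributions $\mu, \nu$ on $\mathcal{M}_{r,L}$, the largest difference visible in a single two-sided projection is
\begin{align*}
 \Delta(\mu,\nu) := \sup_{\|f\| \leq 1, \, \|g\| \leq 1} W(\pi_{f,g}\mu, \pi_{f,g}\nu),
\end{align*}
where $\pi_{f,g}\mu$ is the distribution of $\pi_{f,g}(X)$ for $X \sim \mu$ and the norms are those of $\mathcal{H}_1, \mathcal{H}_2$.

\section{Identifiability from two-sided projections}\label{sec:ident}

Say that $X$ and $Y$ \textit{have the same projections} if $\pi_{f,g}(X)$ and $\pi_{f,g}(Y)$ are equal in distribution for each $f \in \mathcal{H}_1$ and $g \in \mathcal{H}_2$.

\begin{theorem}\label{theo:cw}
Consider random matrices with values in $\mathcal{M}$.
\begin{itemize}
\item[a)] Let the kernels be odd and neither of them linear. If $X$ and $Y$ have the same projections, then they have the same distribution.
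\item[b)] Let the kernels be even. If $X$ and $Y$ have the same projections, then the list $(\sigma_j, u_ju_j', v_jv_j')_j$ has the same distribution for $X$ and $Y$, and hence so does $U$.
\item[c)] Let at least one kernel be linear. For every $2 \leq r \leq \min\{p_1,p_2\}$ there are random matrices of rank $r$ that have the same projections and disjoint supports.
\end{itemize}
\end{theorem}

For odd kernels $U(X)$ determines $X$, because $\mathcal{P}_1 \subset \mathcal{H}_i$. Theorem \ref{theo:cw} thus says that the projections determine the distribution of $U$ if and only if neither kernel is linear. Part b) cannot be improved, since with even kernels every projection is a function of the stated list.

The example behind part c) is explicit. Let $\theta$ be uniform on $[0,2\pi)$, let $e_j$ denote standard basis vectors, and put $w := \cos\theta \, e_1 + \sin\theta \, e_2$ and $\tilde{w} := -\sin\theta \, e_1 + \cos\theta \, e_2$. For fixed distinct $\sigma_j > 0$, define
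\begin{align}\label{eq:example}
 X_\pm := \sigma_1 e_1 w' \pm \sigma_2 e_2 \tilde{w}' + \sum_{j=3}^r \sigma_j e_j e_j'.
\end{align}
The sign of the leading $2 \times 2$ minor separates the two populations perfectly, but no projection with linear $g$ distinguishes them. A cubic $g$ does. Take $r = 2$, $\sigma_1 = \cos(\pi/8)$, $\sigma_2 = \sin(\pi/8)$, $f(x) = x_1 + x_2$ and $g(x) = x_1 + 3x_2 - 4x_2^3$. Then $\pi_{f,g}(X_\pm) = \cos s \mp \cos 3s$ with $s = \theta \pm \pi/8$, and the two fourth moments are $7/4$ and $11/4$.

The proof of parts a) and b) uses the two sides in turn. For fixed $g$, varying $f$ reveals the joint distribution of the left singular vectors and the $r$ numbers $\sigma_j g(v_j)$. This is far from the distribution of $X$, but it allows us to reweight the $r$ terms of \eqref{eq:proj} separately. We give them weights of very different sizes, which act as labels. Varying $g$ then reveals the right singular vectors, and the labels match them to the left ones.

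\begin{corollary}\label{cor:use}
Let the kernels be odd and neither of them linear.
\begin{itemize}
\item[a)] Let $\{f_k\}, \{g_l\}$ be orthonormal bases of $\mathcal{H}_1, \mathcal{H}_2$, such as the MNPCA eigenfunctions. For any two different distributions on $\mathcal{M}$ there are a finite latent matrix $Z = (\pi_{f_k,g_l}(X))_{k \leq d_1, l \leq d_2}$ and vectors $x, y$ such that $x'Zy$ is distributed differently under them.
\item[b)] A random matrix in $\mathcal{M}$ is independent of a response if and only if each of its projections is.
\item[c)] On every compact subset of $\mathcal{M}_{r,L}$, finite sums $\sum_k \phi_k \circ \pi_{f_k,g_k}$ with continuous $\phi_k$ and arbitrary $f_k \in \mathcal{H}_1$, $g_k \in \mathcal{H}_2$ are uniformly dense in the continuous functions.
\end{itemize}
\end{corollary}

Part a) gives a reason for keeping the output of MNPCA in matrix form. Linear two-sided projections can miss a difference between populations when applied to $X$, but some such projection detects it when applied to a sufficiently large $Z$.

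\section{Stability}\label{sec:stab}

We now restrict attention to odd kernels and ask for which $\alpha > 0$ there is a constant $C$ such that
\begin{align}\label{eq:holder}
 W(\mu,\nu) \leq C \, \Delta(\mu,\nu)^\alpha \quad \mbox{for all distributions } \mu, \nu \mbox{ on } \mathcal{M}_{r,L}.
\end{align}
The constant may depend on $\alpha, p_1, p_2, r, L$ and the kernels. Put
\begin{align*}
 \alpha_0 := \frac{2}{d+r+4}.
\end{align*}

\begin{theorem}\label{theo:upper}
If the kernels are odd and neither is polynomial, then \eqref{eq:holder} holds for every $0 < \alpha < \alpha_0$.
\end{theorem}

The theorem allows every rank $r \leq \min\{p_1,p_2\}$. It needs neither densities nor a lower bound on the gaps between singular values. For the converse we require smoothness of the kernels.

\begin{assumption}\label{assu:smooth}
We have $\sum_a \kappa_{i,a} a^k < \infty$ for all $k \geq 1$ and $i = 1, 2$.
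\end{assumption}

\begin{theorem}\label{theo:lower}
Let the kernels be odd and satisfy Assumption \ref{assu:smooth}, and let $2r \leq \min\{p_1,p_2\}$. Then \eqref{eq:holder} fails for every $\alpha > \alpha_0$.
\end{theorem}

The odd Gaussian kernel meets the kernel conditions of both theorems at every bandwidth. Its critical exponent is therefore $\alpha_0$ whenever $2r \leq \min\{p_1,p_2\}$. This includes the dimensions of both examples in \cite{va}, where $r = 2$ and the images are $10 \times 10$ or $28 \times 28$. The distributions constructed for Theorem \ref{theo:lower} have uniformly separated singular values, so the loss is not caused by an ill-conditioned SVD.

The value of $\alpha_0$ can be read as follows. The singular vectors of side $i$, together with $r$ weights, have
\begin{align*}
 m_i := r p_i - r(r-1)/2
\end{align*}
degrees of freedom, and
\begin{align*}
 \frac{1}{\alpha_0} = \frac{m_1+2}{2} + \frac{m_2+2}{2}.
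\end{align*}
Each side thus contributes the reciprocal of its own Bobkov--G\"otze exponent, and the $r$ singular values are counted on both sides.

The extra cost disappears if two directions per side are observed jointly. Let $\Delta_2(\mu,\nu)$ be the largest Wasserstein distance between the distributions of $(\pi_{f_k,g_l})_{k,l=1}^2$ under $\mu$ and $\nu$, over $f_1, f_2, g_1, g_2$ in the unit balls.

\begin{theorem}\label{theo:block}
If the kernels are odd and neither is linear, then there is a constant $C$ such that $W(\mu,\nu) \leq C \Delta_2(\mu,\nu)^{2/(d+2)}$ for all distributions $\mu, \nu$ on $\mathcal{M}_{r,L}$.
\end{theorem}

\section{Sample consistency}\label{sec:sample}

Let $\mu_n, \nu_n$ be the empirical distributions of i.i.d.\ samples of size $n$ from distributions $\mu, \nu$ on $\mathcal{M}_{r,L}$. For a distribution on a ball of radius $R$ in a separable Hilbert space, Boedihardjo \cite[Theorem 1.1 and Corollary 2.8]{boed} bounds by $CR/\sqrt{n}$ the expected supremum, over unit directions, of the $1$-Wasserstein distance between the projected empirical and true distributions. Since $\pi_{f,g}$ is the Hilbert--Schmidt inner product of $f \otimes g$ with $U$, and $U$ is bounded on $\mathcal{M}_{r,L}$, it follows that
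\begin{align}\label{eq:rootn}
 \mathrm{E} \, \Delta(\mu_n,\mu) \leq C/\sqrt{n}.
\end{align}
A search for the single most separating projection therefore gives a two-sample test with a uniform guarantee.

\begin{corollary}\label{cor:test}
Under the conditions of Theorem \ref{theo:upper}, fix $0 < \alpha < \alpha_0$ and $\gamma \in (0,1)$. There are constants $K, K'$ such that the test rejecting $\mu = \nu$ when $\Delta(\mu_n,\nu_n) > K/\sqrt{n}$ has level at most $\gamma$, and has power at least $1-\gamma$ whenever $W(\mu,\nu) \geq K' n^{-\alpha/2}$.
\end{corollary}

If $\kappa_2$ is linear, the same test has power at most $\gamma$ against the pair \eqref{eq:example}, at every sample size.

The bound \eqref{eq:rootn} also limits the exponent at ranks not covered by Theorem \ref{theo:lower}. If $\mu$ has a bounded density on $\mathcal{M}_{r,L}$, then $n$ balls of radius $n^{-1/d}/C$ carry at most half of its mass, so $W(\mu_n,\mu) \geq n^{-1/d}/(2C)$. Hence \eqref{eq:holder} forces $\alpha \leq 2/d$ for every rank and all kernels.

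\section{Discussion}\label{sec:disc}

Three questions remain. Firstly, we have not decided whether \eqref{eq:holder} holds at $\alpha = \alpha_0$, and for $2r > \min\{p_1,p_2\}$ we only locate the critical exponent in $[2/(d+r+4), \, 2/d]$. Our counterexample rotates the $r$ singular vectors of each side in mutually orthogonal planes, which requires $2r$ dimensions.

Secondly, Theorem \ref{theo:upper} uses polynomials of arbitrarily high degree to isolate one singular vector from the others. Cubic kernels already give uniqueness, but we do not know their stability exponent.

Thirdly, the directions $f, g$ range here over the whole RKHS. Corollary \ref{cor:use} guarantees that finitely many MNPCA eigenfunctions detect any given difference. It would be useful to bound how many are needed.

\appendix

\section{Proofs of theoretical results}

Products and quotients of vectors in $\mathbb{R}^r$ are taken coordinatewise. Constants $C$ may change from line to line and never depend on $\mu, \nu$ or on the scale parameters $\lambda, T, h$ below.

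Let $\mathbb{V}_{p,r}$ be the manifold of orthonormal $r$-tuples in $\mathbb{R}^p$ and $\mathbb{V}_i := \mathbb{V}_{p_i,r}$, so that $m_i = \dim \mathbb{V}_i + r$. A point $\omega = (u,v,\sigma)$ of the $d$-dimensional manifold $\Omega_r := \mathbb{V}_1 \times \mathbb{V}_2 \times (0,\infty)^r$ represents the matrix $X(\omega) := \sum_j \sigma_j u_j v_j'$. A rank-$r$ matrix in $\mathcal{M}$ has $2^r r!$ representatives. They differ by \textit{relabellings}, that is, permutations of the terms and joint sign changes of pairs $(u_j,v_j)$.

We lift a distribution on $\mathcal{M}$ to $\bigsqcup_r \Omega_r$ by choosing a representative uniformly at random. For even kernels we also multiply each $u_j$ by an independent random sign. The difference of the lifts of $\mu$ and $\nu$ is denoted by $\eta$.

Let $\Gamma$ be the group of order $2^r r!$ acting on $\mathbb{V}_{p,r} \times \mathbb{R}^r$ by permuting the pairs $(u_j,t_j)$ and by sending single pairs to $(-u_j,-t_j)$ for odd kernels, or to $(-u_j,t_j)$ for even kernels. Write $t^g := (\sigma_j g(v_j))_{j \leq r}$. Then $\pi_{f,g} = \sum_j t_j^g f(u_j)$, and by construction
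\begin{align}\label{eq:inv}
 \mbox{the image of $\eta$ under $\omega \mapsto (u,t^g)$ is $\Gamma$-invariant.}
\end{align}

\subsection{Identifiability}

In this subsection, $a = 3$ for odd kernels and $a = 2$ for even kernels. Call $(u,t)$ \textit{regular} if $|t_1|, \ldots, |t_r|$ are non-zero and distinct. The first claim below is an easy case of the uniqueness of orthogonal tensor decompositions, see \cite{anandkumar}.

\begin{lemma}\label{lem:odeco}
If $(u,t)$ is regular, then $M = \sum_j t_j u_j^{\otimes a}$ determines $r$ and the $\Gamma$-orbit of $(u,t)$. If a finite signed measure $\tau$ on the regular points of $\bigsqcup_r \mathbb{V}_{p,r} \times \mathbb{R}^r$ satisfies $\int e^{\ii \sum_j t_j f(u_j)} d\tau = 0$ for all $f \in \mathcal{P}_a$, then $\tau$ annihilates every bounded $\Gamma$-invariant Borel function.
\end{lemma}

\begin{proof}
Contracting $M$ with itself in $a-1$ modes gives $\sum_j t_j^2 u_j u_j'$, whose non-zero eigenvalues are simple. This yields the $u_j$ up to order and signs, and then $t_j = \langle M, u_j^{\otimes a} \rangle$. Thus every invariant Borel function is a Borel function of $M$. The hypothesis on $\tau$ says that the Fourier transform of its image under $(u,t) \mapsto M$ vanishes, so this image is zero.
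\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:cw}]
For a) and b), let $X \sim \mu$ and $Y \sim \nu$. It suffices to show that $\eta = 0$.

For each orthonormal tuple $v$, the linear map $g \mapsto (g(v_j))_j$ from $\mathcal{P}_a$ to $\mathbb{R}^r$ is onto, as the choices $g(x) = (x'v_j)^a$ show. So, for fixed $\omega$, the point $(u,t^g)$ is regular unless $g$ lies in one of finitely many hyperplanes. By Fubini's theorem, for almost every $g \in \mathcal{P}_a$ it is regular $|\eta|$-almost everywhere. For such $g$, Lemma \ref{lem:odeco} and \eqref{eq:inv} show that the image of $\eta$ under $\omega \mapsto (u,t^g)$ is zero. In particular, for every $r$, every bounded real Borel function $A$ on $\mathbb{V}_1$ and every $c \in \mathbb{R}^r$,
\begin{align}\label{eq:reweighted}
 \int_{\Omega_r} A(u) \, e^{\ii \sum_j c_j \sigma_j g(v_j)} \, d\eta = 0.
\end{align}
By continuity, \eqref{eq:reweighted} holds for all $g \in \mathcal{P}_a$.

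Take $c = (s, s^2, \ldots, s^r)$. For all but countably many $s > 1$, the point $(v,c\sigma)$ is regular $|\eta|$-almost everywhere. By \eqref{eq:reweighted}, Lemma \ref{lem:odeco} then applies to the image of $A(u) \, d\eta$ under $\omega \mapsto (v,c\sigma)$.

Let $B(v,\sigma)$ be bounded and Borel, and in the even case invariant under sign changes of the $v_j$. Let $B_s$ be the $\Gamma$-invariant function that equals $B(v,t/c)$ on the set $\{0 < t_1 < \cdots < t_r\}$ and vanishes on orbits missing this set. We obtain $\int A(u) B_s(v,c\sigma) \, d\eta = 0$. For each $\omega$ we have $B_s(v,c\sigma) = B(v,\sigma)$ once $s$ is large, so dominated convergence gives $\int A(u) B(v,\sigma) \, d\eta = 0$. Hence $\eta = 0$ on each $\Omega_r$. In the even case this last step uses that $\eta$ is itself invariant under sign changes of the $v_j$.

For c), we may transpose and assume that $\kappa_2$ is linear, so that every $g \in \mathcal{H}_2$ is linear. In \eqref{eq:example}, the pair $(g(w), g(\tilde{w}))$ is then uniform on a circle centered at the origin, and has the same distribution as $(g(w), -g(\tilde{w}))$. Thus $X_+$ and $X_-$ have the same projections. Their leading $2 \times 2$ minors are $\pm \sigma_1 \sigma_2$.
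\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:use}]
For a), $x'Zy = \pi_{f,g}(X)$ with $f = \sum_k x_k f_k$ and $g = \sum_l y_l g_l$. Such $f, g$ are dense, and convergence in an RKHS implies pointwise convergence. If all these projections agreed in distribution, so would all others, contrary to Theorem \ref{theo:cw}.

For b), apply the theorem to the distribution of $X$ and its conditional distribution given an event of positive probability determined by the response.

For c), the projections are continuous on $\mathcal{M}_{r,L}$. A finite signed measure annihilating all the sums has total mass zero, so it is a multiple of the difference of two distributions with the same projections. It therefore vanishes, and the Hahn--Banach theorem gives the claim.
\end{proof}

\subsection{Stability}

From here on the kernels are odd. Since $|e^{\ii s} - e^{\ii t}| \leq |s-t|$, we have
\begin{align}\label{eq:cf}
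 \left| \int e^{\ii \pi_{f,g}} d\eta \right| \leq \|f\| \, \|g\| \, \Delta(\mu,\nu).
\end{align}
As in \cite{bg}, we smooth a Lipschitz function, expand it in exponentials and bound the coefficients with Plancherel's theorem. The main task is to do so using only the exponentials in \eqref{eq:cf}.

For $\lambda \geq 1$ and a function $\psi$ from an $m$-dimensional submanifold of a Euclidean space to a separable complex Hilbert space $\mathcal{E}$, put
\begin{align*}
 \|\psi\|_{k,\lambda}^2 := \sum_{l=0}^k \lambda^{-2l} \int \| \nabla^l \psi \|^2 .
\end{align*}
We only use $k > m/2$, so functions of finite norm are continuous. The norm grows by at most a constant factor under changes of coordinates with bounded derivatives in both directions, and under multiplication by functions whose $l$th derivatives are $\mathcal{O}(\lambda^l)$. Balls $\mathbb{B}(x,\rho)$ refer to Euclidean distance. The constants in the next two lemmas do not depend on $\mathcal{E}$.

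\begin{lemma}\label{lem:extend}
Let $J$ be a smooth map from an $m$-dimensional manifold to a Euclidean space $\mathcal{S}$, with injective differential at $x_0$, and let $q \geq 1$ be an integer. There are $\rho_1 \in (0,1/2)$ and $C$ with the following property. If $\lambda \geq 1$, $\rho \leq \rho_1/2$ and $\psi$ is supported in $\mathbb{B}(x_0,\rho)$ with $\|\psi\|_{m+q,\lambda} < \infty$, then there is a function $\Phi(S) = \int_{\mathcal{S}} \hat{\Phi}(\xi) e^{\ii \langle \xi, S \rangle} d\xi$ that vanishes outside $\mathbb{B}(J(x_0), C\rho)$, satisfies $\Phi \circ J = \psi$ on $\mathbb{B}(x_0,\rho_1)$, and has
\begin{align*}
 \int \| \hat{\Phi}(\xi) \| \left( 1 + \frac{\|\xi\|}{\lambda} \right)^q d\xi \leq C \left( 1 + \frac{1}{\lambda\rho} \right)^q \lambda^{m/2} \|\psi\|_{m+q,\lambda}.
\end{align*}
The constants are uniform over compact smooth families of such pairs $(J,x_0)$.
\end{lemma}

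\begin{proof}
Let $P$ be the orthogonal projection onto the range of the differential at $x_0$. By the inverse function theorem, $P \circ J$ is a diffeomorphism near the closure of some ball $\mathbb{B}(x_0,\rho_1)$, with bounds that are uniform over compact families. Let $\psi^\circ := \psi \circ (P \circ J)^{-1}$, extended by zero to the range of $P$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{align*}
 \int_{\mathbb{R}^m} \| \hat{\psi}^\circ(\xi) \| \left( 1 + \frac{\|\xi\|}{\lambda} \right)^q d\xi
 &\leq C \|\psi\|_{m+q,\lambda} \left\{ \int_{\mathbb{R}^m} \left( 1 + \frac{\|\xi\|}{\lambda} \right)^{-2m} d\xi \right\}^{1/2} \\
 &\leq C \lambda^{m/2} \|\psi\|_{m+q,\lambda}.
\end{align*}
Let $\chi$ be a smooth compactly supported function on $\mathcal{S}$, equal to one on the centered ball whose radius is the Lipschitz constant of $J$ on $\mathbb{B}(x_0,\rho_1)$. Then $\Phi(S) := \psi^\circ(PS) \, \chi( \{S - J(x_0)\}/\rho )$ has the first two properties. Its Fourier transform is the convolution of those of its factors. The bound follows because the weight is submultiplicative and $\hat{\chi}$ decays rapidly.
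\end{proof}

The next lemma handles one side of the matrix. Its essential feature is uniformity in $T$, which allows the weights $t_j$ to have very different sizes.

\begin{lemma}\label{lem:oneside}
Let $\mathcal{H}$ be the RKHS of an odd non-polynomial kernel on $\mathbb{S}^{p-1}$ as in Assumption \ref{assu:kernel}, and let $m := \dim \mathbb{V}_{p,r} + r$. Fix a compact $I \subset \mathbb{R} \setminus \{0\}$, $\varepsilon \in (0,1)$ and integers $q, N \geq 1$. Let $\lambda \geq 1$, $T \in [1,\infty)^r$, and let $\psi$ be an $\mathcal{E}$-valued function supported in $\mathbb{V}_{p,r} \times I^r$ with $\|\psi\|_{m+q,\lambda} < \infty$. Put $\psi_T(u,t) := \psi(u,t/T)$ and $\Psi := \sum_{\gamma \in \Gamma} \psi_T \circ \gamma$. Then there are measurable families $A_s \in \mathcal{E}$ and $f_s \in \mathcal{H}$, indexed by a $\sigma$-finite measure space, such that
\begin{align}
 \int \|A_s\| (1 + \|f_s\|/\lambda)^q \, ds &\leq C \lambda^{m/2+\varepsilon} \|\psi\|_{m+q,\lambda}, \label{eq:cost}\\
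 \left\| \Psi(u,t) - \int A_s \, e^{\ii \sum_j t_j f_s(u_j)} ds \right\| &\leq C \lambda^{-N} \|t\| \, \|\psi\|_{m+q,\lambda} \label{eq:error}
\end{align}
for all $(u,t) \in \mathbb{V}_{p,r} \times \mathbb{R}^r$. The constant does not depend on $\lambda, T, \psi$.
\end{lemma}

\begin{proof}
Choose an odd $a$ with $(a-2)\varepsilon/m \geq N + m/2 + 2$. As the kernel is not polynomial, $\mathcal{P}_a \subset \mathcal{H}$. Put $\rho := \rho_0 \lambda^{-\varepsilon/m}$, where $\rho_0$ is a small constant. A partition of unity at scale $\rho$ splits $\psi$ into $\mathcal{O}(\lambda^\varepsilon)$ pieces. Each is supported in a ball $\mathbb{B}(x_0,\rho)$ with center $x_0 = (w,t^0) \in \mathbb{V}_{p,r} \times I^r$, and has norm at most $C\|\psi\|_{m+q,\lambda}$ because $1/\rho \leq C\lambda$. It therefore suffices to prove both bounds for a single piece, with an extra factor $\lambda^{-\varepsilon}$.

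Let $\mathcal{S}$ be the space of $r$-tuples of symmetric $p \times p$ matrices. Define two maps $J, S$ into $\mathcal{S}$ by
\begin{align*}
 J_j(u,t) := t_j (w_j'u_j)^{a-2} u_j u_j', \qquad S_j(u,t) := \frac{1}{T_j} \sum_{l=1}^r t_l (w_j'u_l)^{a-2} u_l u_l'.
\end{align*}
The differential of $J_j$ at $x_0$ is $\dot{t}_j w_j w_j' + t^0_j ( \dot{u}_j w_j' + w_j \dot{u}_j' )$, where $\dot{u}_j \perp w_j$, so that of $J$ is injective. Let $\Phi$ be given by Lemma \ref{lem:extend}. For $\xi \in \mathcal{S}$,
\begin{align*}
 \langle \xi, S(u,t) \rangle = \sum_l t_l f_\xi(u_l), \qquad f_\xi(x) := \sum_j T_j^{-1} (w_j'x)^{a-2} \, x' \xi_j x,
\end{align*}
where $f_\xi \in \mathcal{P}_a$ and $\|f_\xi\| \leq C \|\xi\|$. Thus $\Phi \circ S$ is an integral of the required form and satisfies \eqref{eq:cost} with $\lambda^{m/2}$. Moreover, $\Phi$ has Lipschitz constant at most $C \lambda^{m/2+1} \|\psi\|_{m+q,\lambda}$. It remains to compare $\Phi \circ S$ with $\Psi$. The constants that multiply $\rho$ in the localization steps below do not depend on $\rho_0$, which we may therefore take as small as needed.

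Suppose that $\Phi(S(u,t)) \neq 0$. Then $\| S_j(u,t) - t_j^0 w_j w_j' \| \leq C\rho$ for each $j$, so $S_j(u,t)$ has an eigenvalue $z$ with $|z| \geq |t_j^0|/2$. Some $u_l$ is an eigenvector for $z$, and
\begin{align*}
 |z| \, \| (I_p - w_jw_j') u_l \| = \| (I_p - w_jw_j') S_j(u,t) u_l \| \leq C\rho.
\end{align*}
Hence $u_l$ is within $C_1\rho$ of $\pm w_j$, for a constant $C_1 \geq 1$, and different $j$ give different $l$. It follows that $(u,t)$ belongs to one of the disjoint sets $\gamma\mathcal{N}$, $\gamma \in \Gamma$, where
\begin{align*}
 \mathcal{N} := \{ (u,t) : \|u_j - w_j\| \leq C_1 \rho \mbox{ for all } j \}.
\end{align*}
The function $\Psi$ also vanishes outside these sets, and both $\Psi$ and $S$ are $\Gamma$-invariant. So we need only consider $\mathcal{N}$, on which $\Psi = \psi_T$.

We have $\Phi \circ J = \psi$ on all of $\mathcal{N}$. Indeed, if $(u,t) \in \mathcal{N}$ and $\Phi(J(u,t)) \neq 0$, then taking traces gives $|t_j (w_j'u_j)^{a-2} - t_j^0| \leq C\rho$. Hence $|t_j - t_j^0| \leq C\rho$ and $(u,t) \in \mathbb{B}(x_0,\rho_1)$. So both functions vanish outside this ball, and inside it they agree by Lemma \ref{lem:extend}.

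Finally, on $\mathcal{N}$ we have $|w_j'u_l| \leq C_1\rho$ for $l \neq j$. Since $T_j \geq 1$, this gives $\| S(u,t) - J(u,t/T) \| \leq C \rho^{a-2} \|t\|$. Therefore
\begin{align*}
 \| \Phi(S(u,t)) - \psi_T(u,t) \| \leq C \lambda^{m/2+1} \rho^{a-2} \|t\| \, \|\psi\|_{m+q,\lambda} \leq C \lambda^{-N-1} \|t\| \, \|\psi\|_{m+q,\lambda},
\end{align*}
as required.
\end{proof}

For a smooth function $\varphi$ on $\mathbb{R}^{p_1 \times p_2}$, write $[\varphi]_{K,\lambda} := \max_{0 \leq l \leq K} \lambda^{-l} \| \nabla^l \varphi \|_\infty$.

\begin{lemma}\label{lem:smooth}
Let $\mu, \nu$ be distributions on $\mathcal{M}_{r,L}$, and let $\beta \geq 2$, $\delta \geq 0$ and $K \geq 1$. Suppose that
\begin{align*}
 \left| \int \varphi \, d(\mu-\nu) \right| \leq C ( \lambda^\beta \delta + \lambda^{-2} ) [\varphi]_{K,\lambda}
\end{align*}
for all $\lambda \geq 1$ and all smooth $\varphi$. Then $W(\mu,\nu) \leq C' \delta^{1/\beta}$, with $C'$ independent of $\mu, \nu, \delta$.
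\end{lemma}

\begin{proof}
As $W$ is bounded and $\delta$ may be increased, we can assume $0 < \delta < 1$. By Kantorovich duality, it suffices to consider $1$-Lipschitz $\varphi$ bounded by a constant. Let $\varphi_\lambda$ be the convolution of $\varphi$ with a Gaussian density of scale $1/\lambda$. Then
\begin{align*}
 \|\varphi - \varphi_\lambda\|_\infty \leq C/\lambda, \qquad [\varphi_\lambda]_{K,\lambda} \leq C, \qquad [\varphi_{2\lambda} - \varphi_\lambda]_{K,\lambda} \leq C/\lambda.
\end{align*}
Let $\Lambda$ be the least power of $4$ exceeding $\delta^{-1/\beta}$. Write $\varphi$ as the sum of $\varphi_{\sqrt{\Lambda}}$, the differences $\varphi_{2\lambda} - \varphi_\lambda$ over dyadic $\lambda \in [\sqrt{\Lambda},\Lambda)$, and $\varphi - \varphi_\Lambda$. This gives
\begin{align*}
 \left| \int \varphi \, d(\mu-\nu) \right| \leq C ( \Lambda^{\beta/2} \delta + \Lambda^{\beta-1} \delta + \Lambda^{-1} ) \leq C' \delta^{1/\beta}. 
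\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
Fix $\varepsilon \in (0,1)$ and put $k := m_1 + 1$, $q := k + 2$ and $N := k + m_2 + q$. Let $\lambda \geq 1$ and $[\varphi]_{N,\lambda} \leq 1$, and abbreviate $\Delta := \Delta(\mu,\nu)$. By Lemma \ref{lem:smooth}, it suffices to prove
\begin{align}\label{eq:goal}
 \left| \int \varphi(X(\omega)) \, d\eta \right| \leq C \left( \lambda^{(m_1+m_2)/2 + 2 + 3\varepsilon} \Delta + \lambda^{-2} \right).
\end{align}

\textit{Step 1: the right side.} Let $\mathcal{E}$ be the Sobolev space on $\mathbb{V}_1$ with norm $\|\cdot\|_{k,\lambda}$. By Sobolev embedding, $\|A\|_\infty \leq C \lambda^k \|A\|_{\mathcal{E}}$. Let $\chi$ be smooth, equal to one on $[1/L,L]$ and supported in $I := [1/(2L),2L]$. Define an $\mathcal{E}$-valued function on $\mathbb{V}_2 \times \mathbb{R}^r$ by
\begin{align*}
 \psi(v,\sigma)(u) := \varphi\Big( \sum_j \sigma_j u_j v_j' \Big) \prod_j \chi(\sigma_j).
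\end{align*}
Then $\|\psi\|_{m_2+q,\lambda} \leq C$. Apply Lemma \ref{lem:oneside} in $\mathcal{H}_2$ with $T = c$, where $c_j := (4L^2)^j$. It yields $\Psi$ and families $A_s \in \mathcal{E}$, $g_s \in \mathcal{H}_2$ with
\begin{align}\label{eq:rightcost}
 \int \|A_s\|_{\mathcal{E}} (1 + \|g_s\|/\lambda)^q \, ds \leq C \lambda^{m_2/2+\varepsilon}.
\end{align}

Let $\sigma \in [1/L,L]^r$. Then $\Psi(v,c\sigma) = \psi(v,\sigma)$, because a sign change produces a negative weight and a non-trivial permutation produces a ratio $c_l\sigma_l/c_j \geq 4L$. Put $R := 4L^2 c_r$. For $z \in \mathbb{Z}^r \setminus \{0\}$, some coordinate of $(c+Rz)\sigma$ exceeds $2Lc_r$ in modulus, so $\Psi(v,(c+Rz)\sigma) = 0$.

We use these vanishing terms to remove the region where some $g_s(v_j)$ is near zero, in which the projections carry little information on $u_j$. Let $b$ be a smooth $2\pi/R$-periodic function with mean one that vanishes near the origin. Write $\prod_j b(t_j) = \sum_{z \in \mathbb{Z}^r} b_z e^{\ii R z't}$, where $b_0 = 1$ and the $b_z$ decay rapidly. For $\sigma \in [1/L,L]^r$ we then have the identity
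\begin{align*}
 \varphi(X(\omega)) = \sum_z b_z \, \Psi(v,(c+Rz)\sigma)(u).
\end{align*}
Applying \eqref{eq:error} to each term gives, uniformly in such $\omega$,
\begin{align}\label{eq:step1}
 \varphi(X(\omega)) = \int A_s(u) \, \Theta(t^{g_s}) \, ds + \mathcal{O}(\lambda^{k-N}), \qquad \Theta(t) := e^{\ii c't} \prod_j b(t_j).
\end{align}
The fixed function $\Theta$ has bounded derivatives of all orders and vanishes when any $|t_j|$ is small.

\textit{Step 2: the left side.} Fix $A \in \mathcal{E}$ and $g \in \mathcal{H}_2$. Choose a smooth $\zeta$ with compact support in $\mathbb{R} \setminus \{0\}$ such that $\sum_{l \geq 0} \zeta(t/2^l) = 1$ on the support of $b$. Then
\begin{align*}
 A(u) \Theta(t) = \sum_T \psi^{(T)}(u,t/T), \qquad \psi^{(T)}(u,t) := A(u) \Theta(Tt) \prod_j \zeta(t_j),
\end{align*}
where $T$ ranges over $\{1,2,4,\ldots\}^r$. Since $\|t^g\| \leq C\|g\|$ on the support of $\eta$, only the terms with $\max_j T_j \leq C\|g\|$ matter. There are at most $C \log^r(2+\|g\|)$ of them, and each satisfies
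\begin{align*}
 \| \psi^{(T)} \|_{k,\lambda} \leq C (1 + \|g\|/\lambda)^k \|A\|_{\mathcal{E}}.
\end{align*}
By \eqref{eq:inv}, summing a term over $\Gamma$ multiplies its integral against $\eta$ by $|\Gamma|$. We apply Lemma \ref{lem:oneside} in $\mathcal{H}_1$, with scalar values and weight exponent one, and then \eqref{eq:cf}. This gives
\begin{align*}
 \left| \int \psi^{(T)}(u,t^g/T) \, d\eta \right| \leq C \|g\| \, \| \psi^{(T)} \|_{k,\lambda} \left( \lambda^{m_1/2+1+\varepsilon} \Delta + \lambda^{-N} \right).
\end{align*}
Sum over $T$ and use $\|g\| \log^r(2+\|g\|) \leq C \lambda^{1+\varepsilon} (1+\|g\|/\lambda)^2$ to obtain
\begin{align*}
 \left| \int A(u) \Theta(t^g) \, d\eta \right| \leq C \|A\|_{\mathcal{E}} (1+\|g\|/\lambda)^q \, \lambda^{1+\varepsilon} \left( \lambda^{m_1/2+1+\varepsilon} \Delta + \lambda^{-N} \right).
\end{align*}
Finally, integrate \eqref{eq:step1} against $\eta$, insert this bound and use \eqref{eq:rightcost}. Since $N \geq \max\{ k+2, \, m_2/2+5 \}$, we arrive at \eqref{eq:goal}.
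\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Put $\beta := 1/\alpha_0 = (d-r)/2 + r + 2$ and $p := \max\{p_1,p_2\}$. Fix $\varepsilon \in (0,1/4)$ and an integer $N \geq \beta/\varepsilon$. For all small $h > 0$ we construct $\mu, \nu$ with
\begin{align}\label{eq:lowergoal}
 W(\mu,\nu) \geq h/C, \qquad \Delta(\mu,\nu) \leq C h^{\beta - (p+3r+7)\varepsilon}.
\end{align}
Letting $h \to 0$ and then $\varepsilon \to 0$ shows that \eqref{eq:holder} implies $\alpha\beta \leq 1$.

\textit{Step 1: the construction.} Let $\sigma_1 > \cdots > \sigma_r$ be independent, with smooth densities supported in disjoint compact intervals $I_j \subset [1/L,L]$. Let $O = (P,Q)$ be a pair of orthogonal matrices of sizes $p_1, p_2$, with columns $P_j, Q_j$. For $\theta \in \mathbb{R}^{2r}$ put
\begin{align*}
 u_j := \cos\theta_j \, P_j + \sin\theta_j \, P_{r+j}, \qquad v_j := \cos\theta_{r+j} \, Q_j + \sin\theta_{r+j} \, Q_{r+j},
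\end{align*}
and let $\mu_{O,\theta}$ be the distribution of $\sum_{j \leq r} \sigma_j u_j v_j'$. Taking an $N$th difference of step $h$ in each angle, define
\begin{align*}
 \tau_O := 2^{1-2rN} \sum_{k \in \{0,\ldots,N\}^{2r}} \left\{ \prod_{l=1}^{2r} (-1)^{k_l} \binom{N}{k_l} \right\} \mu_{O,hk}.
\end{align*}
Its positive and negative parts are probability measures.

Let $n := \lfloor c_0 h^{-(d-r)} \rfloor$ for a small constant $c_0$. Draw independent Haar distributed $O_1, \ldots, O_n$ and independent uniform signs $s_1, \ldots, s_n$. Let $\mu$ and $\nu$ be the averages over $i$ of the positive and negative parts of $s_i \tau_{O_i}$, so that $\mu - \nu = n^{-1} \sum_i s_i \tau_{O_i}$. We show that each inequality in \eqref{eq:lowergoal} holds with probability at least $3/4$.

\textit{Step 2: the distributions are far apart.} The map $\Pi(X) := (u_ju_j', v_jv_j')_{j \leq r}$ is smooth near the compact set of rank-$r$ matrices with $\sigma_j \in I_j$, and hence Lipschitz on that set. It sends the measures $\mu_{O_i,hk}$ to point masses. For fixed $i$, these points are at mutual distance at least $h$ and lie within $C_0h$ of the point $\Pi_i$ corresponding to $k = 0$, where $C_0 \geq 1$.

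The $\Pi_i$ are independent and uniform on a compact homogeneous manifold of dimension $d-r$. Call $i$ isolated if no other $\Pi_{i'}$ is within $3C_0h$ of $\Pi_i$. The probability that $i$ is not isolated is at most $Cnh^{d-r} \leq 1/8$ when $c_0$ is small. By Markov's inequality, with probability at least $3/4$ half or more of the indices are isolated. In that event, the Lipschitz function $\mathrm{dist}(\Pi(X), \Pi(\mathrm{supp}\,\nu))$ vanishes $\nu$-almost surely and is at least $h$ on a set of $\mu$-measure at least $1/2$. Hence $W(\mu,\nu) \geq h/C$.

\textit{Step 3: reduction to finitely many directions.} Put
\begin{align*}
 D := \lceil h^{-\varepsilon} \rceil, \qquad \ell := h^{1-2\varepsilon}, \qquad \delta := D\ell,
\end{align*}
so that $h \leq \delta \leq 2h^{1-3\varepsilon}$ and, for small $h$, $Nh \leq \ell/2$. By Assumption \ref{assu:smooth}, truncating \eqref{eq:rkhs} at degree $D$ changes $f$ by at most $(\sum_{a > D} \kappa_{i,a})^{1/2} \leq Ch^\beta$ in the uniform norm. The truncations are uniformly bounded on the sphere and lie in a space of dimension at most $(D+1)^p$. Taking $h^\beta$-nets, we get a deterministic set $\mathcal{F}$ of pairs of uniformly bounded polynomials of degree at most $D$ such that
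\begin{align}\label{eq:net}
 \Delta(\mu,\nu) \leq Ch^\beta + \max_{(f,g) \in \mathcal{F}} W(\pi_{f,g}\mu, \pi_{f,g}\nu), \qquad \log |\mathcal{F}| \leq H := C h^{-(p+1)\varepsilon}.
\end{align}
Fix $(f,g) \in \mathcal{F}$ and put $G_O(t) := \tau_O\{ \pi_{f,g} \leq t \}$. Then $|G_O| \leq 1$, $G_O$ vanishes outside a fixed bounded interval, and
\begin{align}\label{eq:cdf}
 W(\pi_{f,g}\mu, \pi_{f,g}\nu) = \int \Big| \frac{1}{n} \sum_i s_i G_{O_i}(t) \Big| \, dt.
\end{align}

\textit{Step 4: few $O$ are visible to a given projection.} Each of the $2r$ quantities $f(u_j), g(v_j)$ is a trigonometric polynomial of degree at most $D$ in its own angle. Call $O$ \textit{critical} if each of them is not identically zero and has a complex zero of modulus at most $\ell$. We claim the following.
\begin{itemize}
\item[(i)] A Haar distributed $O$ is critical with probability at most $\delta^{2r}$.
\item[(ii)] If $O$ is critical, then $G_O(t) = 0$ for $|t| > C\delta^2$.
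\item[(iii)] If $O$ is not critical, then $\sup_t |G_O(t)| \leq Ch^\beta$.
\end{itemize}

For (i), rotate the $2r$ pairs $(P_j,P_{r+j})$ and $(Q_j,Q_{r+j})$ by independent uniform angles. This preserves Haar measure and shifts the $2r$ trigonometric polynomials independently. A non-zero one has at most $2D$ zeros modulo $2\pi$. So the shift brings a zero within $\ell$ of the origin with probability at most $4D\ell/(2\pi) \leq \delta$.

For (ii), let $F$ be one of the trigonometric polynomials. Bernstein's inequality gives $|F'(z)| \leq D e^{D|\mathrm{Im}\,z|} \sup_{\mathbb{R}} |F| \leq CD$ for $|z| \leq \ell$. As $F$ has a zero in this disc, $|F| \leq C\delta$ on it. Thus $|\pi_{f,g}| \leq C\delta^2$ on the support of $\tau_O$, which has total mass zero.

For (iii), assume by symmetry that $F(\theta_1) := f(u_1)$ violates the condition. If $F \equiv 0$, the projection does not depend on $\theta_1$, so $G_O = 0$. Otherwise $F$ has no zero of modulus at most $\ell$. Write $e^{\ii D\theta} F(\theta)$ as a constant times a product of at most $2D$ factors $e^{\ii\theta} - z_l$. For real $|\theta| \leq \ell/2$ each factor has modulus at least $\ell/C$. Hence, on this interval, $y(\theta) := \log\{F(\theta)/F(0)\}$ satisfies
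\begin{align*}
 |y^{(k)}(\theta)| \leq C D \ell^{-k}, \qquad k = 1, \ldots, N.
\end{align*}
Fix the other angles and condition on $\sigma_2, \ldots, \sigma_r$. The projection is then $\sigma_1 F(\theta_1) b_1 + b_2$ for constants $b_1, b_2$. If $\phi$ is the smooth, compactly supported density of $\log\sigma_1$, the distribution function of the projection at $t$ equals
\begin{align*}
 \int \mathbf{1}\{ e^x F(0) b_1 + b_2 \leq t \} \, \phi(x - y(\theta_1)) \, dx.
\end{align*}
By the chain rule, its $N$th derivative in $\theta_1$ is at most $C(D/\ell)^N$ in modulus, uniformly in $t, b_1, b_2$. Its $N$th difference of step $h$ is therefore at most $C(hD/\ell)^N \leq Ch^{\varepsilon N} \leq Ch^\beta$ in modulus. Averaging over $\sigma_2, \ldots, \sigma_r$ and summing over the other angles proves (iii).

\textit{Step 5: cancellation.} By \eqref{eq:cdf}, (ii) and (iii), we have $W(\pi_{f,g}\mu, \pi_{f,g}\nu) \leq Ch^\beta + R_{f,g}$, where
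\begin{align*}
 R_{f,g} := \int_{|t| \leq C\delta^2} \Big| \frac{1}{n} \sum_i s_i G_{O_i}(t) \mathbf{1}\{ O_i \mbox{ critical} \} \Big| \, dt.
\end{align*}
For fixed $t$ the summands are independent, centered and bounded by one, with variance at most $\delta^{2r}$ by (i). Minkowski's inequality and the moment form of Bernstein's inequality for sums give
\begin{align*}
 ( \mathrm{E} R_{f,g}^H )^{1/H} \leq C \delta^2 \left( \delta^r \sqrt{H/n} + H/n \right) \leq C H \delta^{r+2} n^{-1/2}.
\end{align*}
The last step uses $n^{-1/2} \leq Ch^r \leq C\delta^r$, which holds because $d - r \geq r(3r-1) \geq 2r$. Since $|\mathcal{F}|^{1/H} \leq e$, we conclude that
\begin{align*}
 \mathrm{E} \max_{\mathcal{F}} R_{f,g} \leq C H \delta^{r+2} n^{-1/2} \leq C h^{\beta - (p+3r+7)\varepsilon}.
\end{align*}
Markov's inequality and \eqref{eq:net} now give the second bound in \eqref{eq:lowergoal} with probability at least $3/4$.
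\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:block}]
Let $\mathcal{K} := \mathbb{V}_1 \times \mathbb{V}_2 \times [1/L,L]^r$ and fix $\omega_0 = (u^0,v^0,\sigma^0) \in \mathcal{K}$. With $c_j := (4L^2)^j$, put $f_0(x) := \sum_j c_j (x'u_j^0)^3$ and $g_0(x) := \sum_j c_j (x'v_j^0)^3$, and define on $\Omega_r$
\begin{align*}
 J(\omega) := \Big( \sum_j \sigma_j g_0(v_j) u_j^{\otimes 3}, \ \sum_j \sigma_j f_0(u_j) v_j^{\otimes 3} \Big).
\end{align*}
This map is invariant under relabellings. Moreover, $\langle \xi, J \rangle = \pi_{f,g_0} + \pi_{f_0,g}$ for some $f, g \in \mathcal{P}_3$ of norm at most $C\|\xi\|$. This is a linear function of a $2 \times 2$ latent matrix, so
\begin{align}\label{eq:cf2}
 \left| \int e^{\ii \langle \xi, J \rangle} d\eta \right| \leq C \|\xi\| \, \Delta_2(\mu,\nu).
\end{align}

The differential of $(u,t) \mapsto \sum_j t_j u_j^{\otimes 3}$, contracted twice with $u_j$, equals $\dot{t}_j u_j + t_j \dot{u}_j$. It is thus injective when all $t_j \neq 0$. Applied to both components of $J$, this shows that a tangent vector at $\omega_0$ annihilated by the differential has $\dot{u} = 0$ and $\dot{v} = 0$, and then $\dot{\sigma} = 0$.

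Next suppose that $\omega \in \mathcal{K}$ and $J(\omega) = J(\omega_0)$. The contraction in the proof of Lemma \ref{lem:odeco}, applied to the first component, gives $u = u^0$ after a relabelling. The second component then reads $\sum_j c_j \sigma_j v_j^{\otimes 3} = \sum_j c_j \sigma_j^0 (v_j^0)^{\otimes 3}$. Both sequences of weights are positive and strictly increasing, so $\omega = \omega_0$.

Take $\rho_1$ and $C$ from Lemma \ref{lem:extend} with $q = 1$. By compactness there is $\rho \leq \rho_1/2$ such that every $\omega \in \mathcal{K}$ with $\|J(\omega) - J(\omega_0)\| \leq C\rho$ has a relabelling in $\mathbb{B}(\omega_0,\rho_1)$. The relabelled copies of this ball are disjoint. Hence, if $\psi$ is supported in $\mathbb{B}(\omega_0,\rho)$, then on $\mathcal{K}$ the function $\Phi \circ J$ is the sum of the relabellings of $\psi$. By the invariance of $\eta$ and \eqref{eq:cf2},
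\begin{align*}
 \left| \int \psi \, d\eta \right| \leq C \lambda^{d/2+1} \|\psi\|_{d+1,\lambda} \, \Delta_2(\mu,\nu).
\end{align*}
Finitely many such balls cover $\mathcal{K}$. A fixed partition of unity therefore gives the hypothesis of Lemma \ref{lem:smooth} with $\beta = d/2+1$, $K = d+1$ and $\delta = \Delta_2(\mu,\nu)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:test}]
By \eqref{eq:rootn}, the triangle inequality and Markov's inequality, we can choose $K$ so that $|\Delta(\mu_n,\nu_n) - \Delta(\mu,\nu)| \leq K/\sqrt{n}$ with probability at least $1-\gamma$. This gives the level, and gives the power whenever $\Delta(\mu,\nu) > 2K/\sqrt{n}$. By Theorem \ref{theo:upper}, the latter follows from $W(\mu,\nu) \geq K' n^{-\alpha/2}$ for large enough $K'$.
\end{proof}

\begin{thebibliography}{10}

\bibitem{zhang}
D.~Zhang and Z.-H. Zhou, ``(2D)$^2$PCA: Two-directional two-dimensional PCA for efficient face representation and recognition,'' {\em Neurocomputing}, vol.~69, pp.~224--231, 2005.

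\bibitem{li}
B.~Li, M.~K. Kim, and N.~Altman, ``On dimension folding of matrix- or array-valued statistical objects,'' {\em Annals of Statistics}, vol.~38, pp.~1094--1121, 2010.

\bibitem{radojicic}
U.~Radoji\v{c}i\'c, K.~Nordhausen, and J.~Virta, ``Kurtosis-based projection pursuit for matrix-valued data,'' {\em Annals of Statistics}, vol.~53, pp.~2563--2591, 2025.

\bibitem{cw}
H.~Cram\'er and H.~Wold, ``Some theorems on distribution functions,'' {\em Journal of the London Mathematical Society}, vol.~11, pp.~290--294, 1936.

\bibitem{cfr}
J.~A. Cuesta-Albertos, R.~Fraiman, and T.~Ransford, ``A sharp form of the Cram\'er--Wold theorem,'' {\em Journal of Theoretical Probability}, vol.~20, pp.~201--209, 2007.

\bibitem{va}
J.~Virta and A.~Artemiou, ``Structure-preserving non-linear PCA for matrices,'' {\em IEEE Transactions on Signal Processing}, vol.~72, pp.~3658--3668, 2024. arXiv:2310.06485.

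\bibitem{kolouri}
S.~Kolouri, K.~Nadjahi, U.~\c{S}im\c{s}ekli, R.~Badeau, and G.~K. Rohde, ``Generalized sliced Wasserstein distances,'' {\em Advances in Neural Information Processing Systems}, vol.~32, 2019.

\bibitem{hmr}
H.~Hedenmalm and A.~Montes-Rodr\'iguez, ``Heisenberg uniqueness pairs and the Klein--Gordon equation,'' {\em Annals of Mathematics}, vol.~173, pp.~1507--1527, 2011.

\bibitem{gj}
K.~Gr\"ochenig and P.~Jaming, ``The Cram\'er--Wold theorem on quadratic surfaces and Heisenberg uniqueness pairs,'' arXiv:1608.06738, 2016.

\bibitem{bg}
S.~G. Bobkov and F.~G\"otze, ``Quantified Cram\'er--Wold continuity theorem for the Kantorovich transport distance,'' arXiv:2412.10276, 2024.

\bibitem{nws}
J.~Niles-Weed and J.~Shkrob, ``Nearly sharp comparison results for sliced and max-sliced Wasserstein distances,'' arXiv:2608.13374, 2026.

\bibitem{cfmw}
G.~Carlier, A.~Figalli, Q.~M\'erigot, and Y.~Wang, ``Sharp comparisons between sliced and standard 1-Wasserstein distances,'' arXiv:2510.16465, 2025.

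\bibitem{zighem}
A.~Zighem, ``Sharp comparisons of Wasserstein distances with their sliced variants,'' arXiv:2612.02888, 2026.

\bibitem{restricted}
``Sharp stability for restricted Cram\'er--Wold projections,'' arXiv:2612.32456, 2026.

\bibitem{boed}
M.~T. Boedihardjo, ``Sharp bounds for max-sliced Wasserstein distances,'' arXiv:2403.00666, 2024.

\bibitem{anandkumar}
A.~Anandkumar, R.~Ge, D.~Hsu, S.~M. Kakade, and M.~Telgarsky, ``Tensor decompositions for learning latent variable models,'' {\em Journal of Machine Learning Research}, vol.~15, pp.~2773--2832, 2014.

\end{thebibliography}

\end{document}
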